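# Compatibility and Identification of Treatment Effects in Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment effect can be estimated by first fitting single-index models to the pooled regression $E[Y|X]$ and to the propensity score. We ask what these two regressions imply when the mean outcome under each treatment is single-index as well. Suppose that the covariates have a positive density on $\mathbb R^p$, $p\ge2$, with Gaussian tails, that the propensity score is nonconstant with values in $(0,1)$, and that there is no selection on unobserved gains. Then the pooled regression is single-index exactly when there is no effect, or all the models share one index, or they belong to one of four explicit families with exponential links. If neither outcome mean is a function of the treatment index, the two regressions identify the conditional and average effects unless the treatment odds are a ratio of two sums of two exponentials. This exception is sharp. It contains the logistic model but not the Probit model, and it disappears for subexponential outcome links. With bounded outcomes, smooth bounded links, strict overlap, three distinct indices and a density comparable to the normal, we construct a root-$n$ asymptotically normal estimator. It needs neither an instrument nor joint observation of outcome and treatment.

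**Keywords:** Data combination, Functional equation, Propensity score, Single-index model, Unmeasured confounding

**MR Subject Classification:** 62G08, 62G20, 39B22

## 1 Introduction

Treatment effects in observational studies are usually estimated with the help of two models, one for the outcome and one for the propensity score (Rosenbaum and Rubin, 1983). Single-index models are attractive for both because they leave the link unspecified and avoid the curse of dimensionality.

Building on Robinson (1988) and Lee (2018), Yu, Zhou and Cai (2022) regressed the residual of the outcome $Y$ on the residual of the treatment $D$. They assumed that $E[Y|X]$ and $E[D|X]$ are single-index functions, with separate indices and possibly unbounded links on the whole line. Their outcome model thus concerns the regression pooled over the two arms. Their first two simulations instead generate a single-index mean within each arm. When can both descriptions be true? And when the pooled regression is not single-index, what does its shape reveal about the effect?

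Li, Cook and Chiaromonte (2003) related pooled and within-group dimension reduction subspaces. Linear relations among ridge functions, with constant coefficients and distinct directions, have only polynomial solutions (see Diaconis and Shahshahani, 1984), which settles the first question for a constant effect. For heterogeneous effects the coefficients are unknown functions. Laczkovich (2004) showed that solutions of such equations are exponential polynomials under regularity conditions on the coefficients. We need this for coefficients that are only measurable, and we need to know which solutions a propensity score can produce. We know of no earlier classification of them.

The second question belongs to identification by functional form (Escanciano, Jacho-Chávez and Lewbel, 2016). Without further restrictions, separate samples on $(Y,X)$ and $(D,X)$ give only bounds on the regressions within arms (Cross and Manski, 2002). Gao and Wang (2023) used a nonlinear first stage to obtain root-$n$ estimators without excluded instruments, for parametric outcome equations. Guo, Zheng and Bühlmann (2022) treated a constant effect, with the direct effect of the covariates approximated in prespecified bases. Pan, Wang, Zhang and Zhou (2024) allowed selection on gains, which we do not. Their outcome means are linear, and their main condition for several continuous covariates excludes a single-index propensity score.

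In this article all three links and all three indices are unknown, and the covariates have full support. Theorem 1 lists every case in which the pooled regression is single-index. In particular, if the outcome links are subexponential and the pooled regression is nonconstant with an index of its own, the treatment has no mean effect at any covariate value. Theorem 2 finds exactly the propensity scores for which the two regressions identify every pair of outcome means not aligned with the treatment index. Theorem 3 shows that, under stronger regularity conditions and with distinct indices, the average effect can then be estimated at the parametric rate.

Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 contains examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Semiparametric regression and inference procedures

### 2.1 Semiparametric regression model

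Let $D\in\{0,1\}$ and $X\in\mathbb R^p$, and consider

$$Y=\mu_0(X)+D\tau(X)+\epsilon,\qquad \tau=\mu_1-\mu_0,\qquad E[\epsilon|X]=0. \tag{2.1}$$

The average treatment effect is $\alpha=E\tau(X)$. For potential outcomes with $\mu_d(X)=E[Y(d)|X]$, model (2.1) says that $\operatorname{cov}\{D,Y(1)-Y(0)|X\}=0$. This is what we mean by no selection on unobserved gains. It holds under unconfoundedness, and also under arbitrary unmeasured confounding of the outcome level when the gain depends only on $X$.

Write $q(X)=E[D|X]$ and $m(X)=E[Y|X]$. Then

$$m=(1-q)\mu_0+q\mu_1. \tag{2.2}$$

A function is *single-index* if it has the form $g(x^\top\theta)$ with $|\theta|=1$ and $g\in L^2(\mathbb R,\pi)$, where $\pi(u)=\exp(-u^2/2)$. Identities between functions are understood almost everywhere. The indices of $\mu_0,\mu_1,q$ are $\gamma_0,\gamma_1,\beta$. We put $t=x^\top\beta$ and regard $q$ and the odds $w=q/(1-q)$ as functions of $t$.

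A single-index function is *transversal* if it is not a function of $t$, that is, if its link is nonconstant and its index is not $\pm\beta$. A link $g$ is *subexponential* if $g(u)e^{-\delta|u|}$ is bounded for every $\delta>0$. The odds are *exceptional* if, for real constants $b_j$ and $c_j$,

$$w(t)=\frac{c_1e^{b_1t}+c_2e^{b_2t}}{c_3e^{b_3t}+c_4e^{b_4t}}. \tag{2.3}$$

### 2.2 Inference procedures

We observe $n$ independent copies of $(Y,X,D^*,X^*)$, with $n$ even. In the *linked* design, $(D^*,X^*)=(D,X)$. In the *unlinked* design, $(D^*,X^*)$ is an independent copy of $(D,X)$. Put $R=(Y,D^*)^\top$, $Z=(X,X^*)$ and $\eta=(\mu_0,\mu_1,q)$. For a candidate $\tilde\eta$, let

$$\tau_{\tilde\eta}=\tilde\mu_1-\tilde\mu_0,\qquad \Phi_{\tilde\eta}(Z)=\big(\{(1-\tilde q)\tilde\mu_0+\tilde q\tilde\mu_1\}(X),\ \tilde q(X^*)\big)^\top .$$

In both designs $E[R|Z]=\Phi_\eta(Z)$. We write $\|\cdot\|$ for the $L^2$ norm under the law of the data, and $\|\cdot\|_\phi$ for the $L^2$ norm under the standard normal density $\phi$.

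Fix a large constant $M$. Let $\mathcal F$ consist of the single-index functions whose links satisfy $|g|\le M$ and $|g'|\le M$, with $g'$ being $M$-Lipschitz. As a sieve, take a smallest $n^{-2/5}$-net $\mathcal F_n\subset\mathcal F$ for $\|\cdot\|_\phi$. Split the sample into halves and compute

$$\widehat\eta\in\arg\min_{\tilde\eta\in\mathcal F_n^3}\ \sum_{i\le n/2}|R_i-\Phi_{\tilde\eta}(Z_i)|^2 .$$

Let $\mathbb P_n$ denote the average over the second half, and let $\mathcal S=\{\tilde\eta\in\mathcal F^3:\|\tilde\eta-\widehat\eta\|_\phi\le n^{-3/8}\}$. For weights $r_i\in\mathbb R^2$ on that half, define

$$\mathcal B(r,\tilde\eta)=\mathbb P_n\big[r^\top(\Phi_{\tilde\eta}-\Phi_{\widehat\eta})-(\tau_{\tilde\eta}-\tau_{\widehat\eta})(X)\big],$$

$$\widehat\rho=\arg\min_r\Big\{n\sup_{\tilde\eta\in\mathcal S}\mathcal B(r,\tilde\eta)^2+\mathbb P_n|r|^2\Big\}. \tag{2.4}$$

For $i>n/2$, set $\widehat\xi_i=\tau_{\widehat\eta}(X_i)+\widehat\rho_i^\top\{R_i-\Phi_{\widehat\eta}(Z_i)\}$. Exchange the halves to define the other $\widehat\xi_i$. Let $\widehat\alpha_n$ and $\widehat\sigma_n^2$ be their sample mean and variance. The weights (2.4) adapt the augmented minimax linear estimator of Hirshberg and Wager (2021) to a nonlinear model.

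## 3 Identification and asymptotic properties

We use the following conditions.

- **C1** $p\ge2$, and $X$ has a density with $0<f_X\le M\phi$ on $\mathbb R^p$.
- **C2** The functions $\mu_0,\mu_1,q$ are single-index, $0<q<1$, and $q$ is not constant.
- **C3** Both $\mu_0$ and $\mu_1$ are transversal.
- **C4** $f_X\ge\phi/M$, $\ 1/M\le q\le1-1/M$, and $\gamma_0\ne\pm\gamma_1$.
- **C5** $Y$ is bounded. The links of $\mu_0,\mu_1,q$ are twice continuously differentiable, with $\max_{0\le j\le2}\sup|g^{(j)}|<M$.

**Remark 1.** Conditions C1–C3 require no smoothness or monotonicity. The upper bound in C1 ensures that expectations exist. Condition C3 does not name an excluded covariate, and when $p=2$ and $\gamma_0\neq\pm\gamma_1$, no direction is excluded from both outcome means. Conditions C4 and C5 are used only for estimation.

**Theorem 1.** *Under C1–C2, the pooled regression $m$ is single-index if and only if one of the following holds.*

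*(i) $\mu_0=\mu_1$.*

*(ii) Both $\mu_0$ and $\mu_1$ are functions of $t$.*

*(iii) Possibly after exchanging the labels of the arms, one row of the table below holds. Here $y_d=\exp\{L_d(x)\}$ for affine functions $L_0,L_1$ whose difference is a nonconstant function of $t$, the constants $A,B,c$ are real, and $0<\lambda<1$.*

| | $q$ | $\mu_0$ | $\mu_1$ | $m$ |
|---|---|---|---|---|
| (a) | $\dfrac{y_0^{1-\lambda}y_1^\lambda-y_0}{y_1-y_0}$ | $c+Ay_0$ | $c+Ay_1$ | $c+Ay_0^{1-\lambda}y_1^\lambda$ |
| (b) | $\dfrac{\lambda y_0}{y_0+y_1}$ | $c+Ay_0$ | $c-Ay_1$ | $c+(1-\lambda)Ay_0$ |
| (c) | $\dfrac{y_0}{y_0+y_1}$ | $c+Ay_0+By_0^2$ | $c-Ay_1+By_1^2$ | $c+By_0y_1$ |
| (d) | $\dfrac{y_0}{y_0+y_1}$ | $c+Ay_0$ | $c+B-Ay_1$ | $c+Bq$ |

**Remark 2.** Outside (i) and (ii), every row has exponentially growing outcome links and a nonconstant effect. So if the outcome links are subexponential, or the effect is constant, a transversal single-index $m$ forces $\tau\equiv0$.

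Call a pair of single-index functions $(\tilde\mu_0,\tilde\mu_1)\ne(\mu_0,\mu_1)$ a *competitor* if it satisfies (2.2) with the same $m$ and $q$. A competitor need not be transversal. It satisfies (2.1) for the same law of $(Y,D,X)$, so no data can distinguish it from the truth.

**Theorem 2.** *Assume C1–C3.*

*(a) If the odds are not exceptional, there is no competitor. Thus $m$ and $q$ determine $\mu_0$, $\mu_1$ and $\tau$, and with the law of $X$ they determine $\alpha$.*

*(b) For any odds, if $\mu_0$ and $\mu_1$ have subexponential links, there is no competitor with subexponential links.*

*(c) For every exceptional odds function, there are two transversal pairs with the same $m$ and different average treatment effects.*

**Remark 3.** Exceptional odds satisfy $\log w(t)=O(|t|)$ as $|t|\to\infty$. Hence part (a) covers the Probit and complementary log-log models. The linear logistic model is exceptional.

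**Theorem 3.** *Under C1–C5, in either sampling design, $\|\widehat\eta-\eta\|=O_p(n^{-2/5})$ and*

$$\sqrt n(\widehat\alpha_n-\alpha)\to_d N(0,\sigma^2),\qquad \widehat\sigma_n^2\to_p\sigma^2 .$$

*Here $\sigma^2=\operatorname{var}\{\tau(X)+\rho^\top(R-\Phi_\eta)\}\in(0,\infty)$, with $\rho=\rho(Z)$ defined in Lemma 3.*

**Remark 4.** The conditional effect is therefore estimated at the usual rate for a twice differentiable function of one variable, and $\widehat\alpha_n\pm1.96\,\widehat\sigma_n/\sqrt n$ is an asymptotic 95% interval. These statements concern a fixed law. No uniformity is claimed as two indices approach each other.

## 4 Examples

*Example I: the designs of Yu, Zhou and Cai.* Their Simulations I and II have normal covariates, a constant effect $\alpha\in\{0,0.5\}$, and different indices for outcome and treatment. By Remark 2, their model for $E[Y|X]$ holds at $\alpha=0$ and fails at $\alpha=0.5$. This is consistent with the small biases they report, because Robinson's estimating equation remains unbiased when $q$ is correct. Simulation II has $\log w=t^3-2t$, so Theorem 2(a) identifies the effect from the two regressions alone. Simulation I is logistic with linear outcome links, and Theorem 2(b) applies.

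*Example II: all four models hold and the effect is arbitrary.* Let $X\sim N(0,I_2)$, $y_0=e^{x_2+x_1/2}$ and $y_1=e^{x_2-x_1/2}$. Row (c) with $c=0$ and $B=1$ gives

$$q=\frac1{1+e^{-x_1}},\qquad m=e^{2x_2},\qquad \alpha=-2Ae^{5/8}.$$

The two regressions have orthogonal indices and do not depend on $A$.

*Example III: the role of the conditions.* If $\mu_0$ is a function of $t$ and $w$ is bounded, then $(\mu_0+cw,\mu_1-c)$ is a competitor for every $c\ne0$. So C3 cannot be dropped from Theorem 2. Full support cannot be dropped from Theorem 1: on $\{x_1>1\}$, the choices $q=1/x_1$, $\mu_0=x_2$ and $\mu_1=x_1+x_2$ give $m=x_2+1$.

## 5 Concluding remarks

Single-index models for the arms and for the pooled regression are compatible only in the cases listed in Theorem 1. The same rigidity lets the two regressions in Robinson's method determine the effect under the conditions of Theorem 2. This identification relies on the single-index form of the outcome means in place of unconfoundedness.

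The estimator shows that root-$n$ inference is possible. We make no claim about its efficiency, computational cost or finite-sample behavior. Theorem 3 does not cover unbounded links, propensity scores that approach zero or one, or a common index for the two arms.

## Appendix: Proofs

### A.1 A functional equation

**Lemma 1.** *Let $w:\mathbb R\to(0,\infty)$ be measurable and nonconstant. For smooth real $f_j$ and real $a_j$, let $u,v$ have one of the forms*

$$\text{(A)}\quad u=f_1(s+a_1t)+f_2(s+a_2t),\qquad v=f_3(s+a_3t)+f_4(s+a_4t),$$

$$\text{(B)}\quad u=f_1(s+a_1t)+tf_2(s+a_1t),\qquad v=f_3(s+a_3t)+tf_4(s+a_3t).$$

*Suppose that $v\not\equiv0$ and that $u(\cdot,t)=w(t)v(\cdot,t)$ for almost every $t$. Then $P(\partial_s)u=P(\partial_s)v=0$ for a nonzero polynomial $P$ whose roots are real and nonzero. In case (A), $w$ is exceptional. In case (B), $w=Ce^{bt}$.*

*Proof.* In case (B) put $a_2=a_1$ and $a_4=a_3$. With $\mathcal L_a=\partial_t-a\partial_s$, both cases give $\mathcal L_{a_1}\mathcal L_{a_2}u=\mathcal L_{a_3}\mathcal L_{a_4}v=0$.

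*Step 1: a regular point of $w$.* Suppose that a smooth function is annihilated by a product of operators $\mathcal L_a$, and vanishes for all $s$ at a set of $t$ of positive measure. Then it vanishes identically. Indeed, all its derivatives vanish on a line $t=t_1$, where $t_1$ is an accumulation point of that set, and the transport equations can be solved one at a time.

Choose $s_0$ and an open interval $I$ on which $v(s_0,\cdot)$ has no zero. On $I$, we may replace $w$ by its smooth version $u(s_0,\cdot)/v(s_0,\cdot)$, and then $u=wv$ throughout $\mathbb R\times I$. If $w=c$ on $I$, the fact above gives $u\equiv cv$. Then $v(\cdot,t)=0$ for almost every $t$ with $w(t)\ne c$, and so $v\equiv0$, a contradiction. Hence some $t_0\in I$ has $w(t_0)w'(t_0)\ne0$.

*Step 2: a differential equation in $s$.* In case (B) we have $a_1\ne a_3$. Otherwise, fixing a suitable value of $s+a_1t$ would make $w$ a ratio of affine functions, and such a ratio is constant if it is positive on $\mathbb R$. In case (A), merge $f_1,f_2$ if $a_1=a_2$, and merge $f_3,f_4$ if $a_3=a_4$. Grouping $u-wv=0$ by distinct slopes gives

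$$\sum_a\sum_{l=0}^{n_a-1}c_{al}(t)f_{al}(s+at)=0 .$$

For each slope, the list of coefficients is $(1)$, $(w)$, $(1,w)$, $(1,t)$ or $(w,tw)$. Each list has nonzero Wronskian at $t_0$. After a constant change of basis within each group, $c_{al}^{(i)}(t_0)=1\{i=l\}$ for $i,l<n_a$.

Differentiate $k$ times at $t_0$, for $0\le k<\sum_an_a$. This gives a square system

$$\sum_{a,l}K_{k,al}(\partial_s)f_{al}(s+at_0)=0,\qquad K_{k,al}(\xi)=\sum_{i=0}^k\binom ki c_{al}^{(i)}(t_0)(a\xi)^{k-i}.$$

As $\xi\to\infty$, we have $\xi^{l-k}K_{k,al}(\xi)\to\binom kl a^{k-l}$, read as zero if $k<l$. The limit is a confluent Vandermonde matrix, which is nonsingular. So $\det K$ is a nonzero polynomial, and multiplying by the adjugate shows that $(\det K)(\partial_s)$ annihilates every $f_{al}$.

Let $P$ be the monic polynomial of least degree with $P(\partial_s)v=0$. It is real and nonconstant, and $P(\partial_s)u=0$ because $u=wv$.

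*Step 3: the roots.* Let $\zeta$ be a root of $P$, and apply the operator with symbol $P(\xi)/(\xi-\zeta)$ to $u$ and $v$. The results are $e^{\zeta s}N(t)$ and $e^{\zeta s}Q(t)$, where $N=wQ$, $Q\not\equiv0$ and

$$(\partial_t-\zeta a_1)(\partial_t-\zeta a_2)N=0,\qquad(\partial_t-\zeta a_3)(\partial_t-\zeta a_4)Q=0 .$$

Up to a constant factor, each of $N$ and $Q$ therefore has one of the forms

$$e^{\zeta at},\qquad (t-t_*)e^{\zeta at},\qquad \{e^{\zeta b(t-t_*)}-1\}e^{\zeta at}, \tag{A.1}$$

with $a$ real, $b>0$ and $t_*$ complex. All their complex zeros are simple. The meromorphic function $N/Q$ is positive almost everywhere on $\mathbb R$. It thus has no real zero or pole, and its zeros and poles occur in conjugate pairs.

Suppose that $\zeta$ is zero or nonreal. Two distinct zeros of a function in (A.1) can occur only if $\zeta\ne0$, and they differ by a real multiple of $i/\zeta$. They cannot be conjugate. So $N/Q$ has no zeros or poles, and $N$ and $Q$ have the same zeros. By (A.1), $w=Ce^{\zeta at}$ with $a$ real. Since $w$ is real, $\zeta a=0$, which makes $w$ constant. This contradiction shows that $\zeta$ is real and nonzero.

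Now $N$ and $Q$ are real. In case (A) each is a sum of at most two real exponentials, since equal slopes give a first-order equation. This is (2.3). In case (B), $w$ is an exponential times a positive ratio of affine functions, and so is an exponential. ∎

### A.2 Proof of Theorem 1

Sufficiency follows by substitution in (2.2). For necessity, suppose that $\mu_2:=m$ is single-index and that neither (i) nor (ii) holds. If two of $\mu_0,\mu_1,\mu_2$ are functions of $t$, so is the third. Hence at least two are transversal.

*Step 1: a linear space of solutions.* Choose $\nu\perp\beta$ that is not orthogonal to the index of any transversal $\mu_j$. Write each of these as $\mu_j=f_j(x^\top\delta_j)$ with $\nu^\top\delta_j=1$, and put $a_j=\beta^\top\delta_j$. If one $\mu_j$ is a function of $t$, assign it any $\delta_j$ with $\nu^\top\delta_j=1$ and with $a_j$ different from the other two slopes.

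The slopes are not all equal. Otherwise, on each plane $x_0+s\nu+t\beta$ with $x_0\perp\beta$, both $m-\mu_0$ and $\mu_1-m$ would depend only on $s+a_0t$. Since $m-\mu_0=w(t)(\mu_1-m)$ and $w$ is nonconstant, both would vanish, giving (i).

Let $W$ be the space of smooth real triples $(h_0,h_1,h_2)$ such that

$$h_2(x^\top\delta_2)=\{1-q(t)\}h_0(x^\top\delta_0)+q(t)h_1(x^\top\delta_1). \tag{A.2}$$

By continuity, for almost every $t$ this holds at every point of the hyperplane $x^\top\beta=t$. The space $W$ contains $(1,1,1)$. Differentiating along $\nu$ shows that it is closed under differentiation.

On the plane $x=s\nu+t\beta$, apply Lemma 1 to

$$u=h_2(s+a_2t)-h_0(s+a_0t),\qquad v=h_1(s+a_1t)-h_2(s+a_2t),$$

taking $P=1$ if $v\equiv0$. The three functions $\{P(\partial)h_j\}(s+a_jt)$ coincide. As two slopes differ, they equal one constant. Since $P(0)\ne0$, the space $W$ is spanned by $(1,1,1)$ and by generalized eigenvectors of differentiation with real nonzero eigenvalues.

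*Step 2: eigenvectors.* Let $(A_je^{\zeta s})_j$ be a nonzero element of $W$ with $\zeta\ne0$. Then

$$A_2e^{\zeta a_2t}=(1-q)A_0e^{\zeta a_0t}+qA_1e^{\zeta a_1t}. \tag{A.3}$$

Neither $q$ nor $1-q$ is a multiple of an exponential, since both are bounded and nonconstant. Hence $A_0A_1\ne0$. Also $a_0\ne a_1$. Otherwise $A_0+(A_1-A_0)q=A_2e^{\zeta(a_2-a_0)t}$, where boundedness forces $A_2=0$ and then $q$ is constant.

Distinct exponentials on a hyperplane are linearly independent. By (A.2), all the $\delta_j$ with $A_j\ne0$ therefore have the same projection on $\beta^\perp$. Normalize $A_0=1$ and put

$$y_0=e^{\zeta x^\top\delta_0},\qquad y_1=|A_1|e^{\zeta x^\top\delta_1},\qquad z=\frac{y_1}{y_0}=|A_1|e^{\zeta(a_1-a_0)t},\qquad \ell=\frac{a_2-a_0}{a_1-a_0}.$$

As functions of $x$, the entries of the eigenvector are $(y_0,\pm y_1,Cy_0z^\ell)$ for a constant $C$. As $t$ varies, $z$ ranges over $(0,\infty)$. There are two types.

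- If $A_1>0$, then $Cz^\ell$ lies strictly between $1$ and $z$ for almost every $z$. So $C=1$, $0<\ell<1$ and $q=(z^\ell-1)/(z-1)$.
- If $A_1<0$, then $-z<Cz^\ell<1$ and $q=(1-Cz^\ell)/(1+z)$. So $C=0$, or $0<C<1$ and $\ell=0$, or $-1<C<0$ and $\ell=1$.

In every case $q$ is strictly decreasing in $z$. Its range is $(0,1)$ in the first type. In the three cases of the second type its range is $(0,1)$, $(0,1-C)$ and $(-C,1)$, so $q$ determines $C$. The slopes determine $\ell$. Within each type, $q$ therefore determines $z$ as a function of $t$, and hence the normalized eigenvector.

Suppose both types occur, with ratios $z_+$ and $z_-$. Comparing ranges gives $C=0$ in the second type, and hence

$$z_-=\frac{1-q}{q}=\frac{z_+-z_+^\ell}{z_+^\ell-1}.$$

The left side is a constant times a power of $z_+$. The right side behaves like $z_+^\ell$ at zero and like $z_+^{1-\ell}$ at infinity. Thus $\ell=1/2$ and $z_+=z_-^2$. In terms of the $y_d$ of the second type, the two eigenvectors are $(y_0,-y_1,0)$ and $(y_0^2,y_1^2,y_0y_1)$.

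*Step 3: no Jordan blocks.* Suppose that $((A_js+B_j)e^{\zeta s})_j\in W$ with $\zeta\ne0$ and $(A_j)\ne0$. Then (A.3) holds, and by Step 2, $q$ is a ratio of sums of exponentials. With $(c_0,c_1,c_2)=(1-q,q,-1)$,

$$\sum_jc_j(t)(A_ja_jt+B_j)e^{\zeta a_jt}=0 .$$

Clear the denominator of $q$. Linear independence of the functions $e^{bt}$ and $te^{bt}$ gives $\sum_jc_jA_ja_je^{\zeta a_jt}=0$. Eliminating the term $j=0$ by (A.3) yields

$$qA_1(a_1-a_0)e^{\zeta a_1t}=A_2(a_2-a_0)e^{\zeta a_2t}.$$

This makes $q$ a multiple of an exponential, which is impossible. So $W$ is spanned by $(1,1,1)$ and at most two eigenvectors from Step 2.

*Step 4: the original links.* Let $k$ be a smooth compactly supported kernel.

If all three $\mu_j$ are transversal, convolution along $\nu$ shows that $(k*f_j)_j\in W$. Since $W$ is finite-dimensional, an approximate identity gives $(f_j)_j\in W$. An eigenvector of the first type alone gives row (a). One of the second type with $C\ne0$ gives row (b), with the arms exchanged if $C<0$. The case $C=0$, with or without the first type, gives row (c).

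If one $\mu_i$ is a function of $t$, convolve with $k'$ instead. This gives an element of $W$ whose $i$th entry is zero and whose other entries are $(k*f_j)'$. It is nonzero for some $k$. The basis elements of $W$ have distinct exponents and nonzero entries in positions 0 and 1. Hence $i=2$, and the element is a multiple of $(y_0,-y_1,0)$. Integrating and using an approximate identity again gives $\mu_0=c+Ay_0$ and $\mu_1=c+B-Ay_1$. This is row (d). ∎

### A.3 Proof of Theorem 2

For a competitor, put $U=\tilde\mu_0-\mu_0$ and $V=\mu_1-\tilde\mu_1$. Then $U=wV$, and $V$ is not almost everywhere zero. Choose $\nu\perp\beta$ that is not orthogonal to the index of any transversal function among the four. By Fubini's theorem, both statements remain true on some plane $x_0+s\nu+t\beta$ with $x_0\perp\nu,\beta$. On this plane each transversal function has the form $f(s+at)$, with $f$ locally integrable and nonconstant.

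We convolve in $s$ with a smooth compactly supported kernel to obtain $u$ and $v$. If all four functions are transversal, choose the kernel so that $v\not\equiv0$. If some $\tilde\mu_d$ is a function of $t$, choose a kernel of integral zero that does not annihilate $\mu_d$, which is possible by C3. It removes all functions of $t$, and again $v\not\equiv0$.

Lemma 1(A) now shows that $w$ is exceptional, which proves (a). It also shows that, for some $t$, $v(\cdot,t)$ is a nonzero exponential polynomial with real nonzero exponents. Such a function grows exponentially in at least one direction. This is impossible when all four links are subexponential, which proves (b).

For (c), write $w=N/Q$ as in (2.3). By splitting a term if necessary, assume that all $c_j\ne0$. Take a nonzero $\nu\perp\beta$ and a real $\kappa$, and set

$$F_j=c_j\exp\{x^\top\nu+(b_j+\kappa)t\},\qquad (\mu_0,\mu_1)=(-F_2,F_3),\qquad(\tilde\mu_0,\tilde\mu_1)=(F_1,-F_4).$$

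All four functions are transversal, and $U=wV$. The average effects differ by

$$E(U+V)=E\big[e^{\kappa X^\top\beta}e^{X^\top\nu}(N+Q)(X^\top\beta)\big].$$

Since $N+Q=(1+w)Q\not\equiv0$, this is the Laplace transform in $\kappa$ of a nonzero signed measure. It is finite everywhere by C1, and so is nonzero for some $\kappa$. ∎

### A.4 Proof of Theorem 3

Below, $C$ denotes a constant that may depend on the true law. By C1 and C4, the norms $\|\cdot\|$ and $\|\cdot\|_\phi$ are equivalent for functions of $X$. For a nonconstant $F=g(x^\top\theta)\in\mathcal F$, define

$$\mathcal T_F=\{h(x^\top\theta)+g'(x^\top\theta)x^\top b:\ h\in L^2(\mathbb R,\pi),\ b\perp\theta\}.$$

The squared $\phi$-norm of such an element is $\|h\|_\phi^2+|b|^2\|g'\|_\phi^2$, so $\mathcal T_F$ is closed.

**Lemma 2.** *For every $\tilde F\in\mathcal F$, the distance from $\tilde F-F$ to $\mathcal T_F$ is at most $C\|\tilde F-F\|^{3/2}$.*

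*Proof.* Put $d=\|\tilde F-F\|_\phi$. Write $\tilde F=\tilde g(x^\top\tilde\theta)$ with $\tilde\theta=\kappa\theta+b$ and $b\perp\theta$, choosing the sign so that $\kappa\ge0$. If $g_k$ are the normalized Hermite coefficients of $g$, then

$$d^2\ge\|F-E_\phi[F|X^\top\tilde\theta]\|_\phi^2=\sum_{k\ge1}g_k^2(1-\kappa^{2k})\ge|b|^2\operatorname{var}_\phi F .$$

So $|b|\le Cd$, and $h=\tilde g-g$ satisfies $\|h\|_\phi\le d+M|\tilde\theta-\theta|\le Cd$. The Cauchy–Schwarz inequality for the Hermite coefficients of $h$ gives

$$\|h'\|_\phi^2\le\|h\|_\phi(\|h'\|_\phi^2+\|h''\|_\phi^2)^{1/2}\le Cd .$$

Since $1-\kappa\le|b|^2$, Taylor's formula gives

$$\tilde F-F=h(x^\top\theta)+g'(x^\top\theta)x^\top b+h'(x^\top\theta)x^\top b+O\{|b|^2(1+|x|^2)\}.$$

The last two terms have norm at most $Cd^{3/2}$. ∎

Let $\mathcal T=\mathcal T_{\mu_0}\times\mathcal T_{\mu_1}\times\mathcal T_q$. For square integrable triples $\dot\eta=(\dot\mu_0,\dot\mu_1,\dot q)$, define the bounded operator

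$$\mathcal A\dot\eta=\big(\{(1-q)\dot\mu_0+q\dot\mu_1+\tau\dot q\}(X),\ \dot q(X^*)\big)^\top.$$

**Lemma 3.** *We have $\|\dot\eta\|\le C\|\mathcal A\dot\eta\|$ on $\mathcal T$. There is a unique $\rho\in\mathcal A\mathcal T$ with*

$$E[\rho^\top\mathcal A\dot\eta]=E(\dot\mu_1-\dot\mu_0)(X)\qquad\text{for all }\dot\eta\in\mathcal T, \tag{A.4}$$

*and $E|\rho|^4<\infty$.*

*Proof.* If $\mathcal A\dot\eta=0$, then $\dot q=0$ and $-\dot\mu_0=w\dot\mu_1$. If $\dot\mu_1\ne0$, restricting to a plane and smoothing as in A.3 gives case (B) of Lemma 1. Then $w=Ce^{bt}$, contrary to C2 and C4. So $\mathcal A$ is injective on $\mathcal T$.

The lower bound uses a compactness argument familiar from additive models (Breiman and Friedman, 1985). Let $U_0,U_1,U_2$ be $X^\top\gamma_0,X^\top\gamma_1,X^\top\beta$. Suppose that $\|\dot\eta_k\|=1$ and $\mathcal A\dot\eta_k\to0$. Then $\dot q_k\to0$, and injectivity gives $\dot\eta_k\to0$ weakly. Thus the vector parts of $\dot\mu_{0k}$ and $\dot\mu_{1k}$ tend to zero, and their link parts tend to zero weakly.

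Consider the bilinear form $E[q(1-q)h_0(U_0)h_1(U_1)]$. Relative to the product of two standard normal laws, its kernel is bounded by a constant times the density ratio of a bivariate normal law with correlation $\kappa=\gamma_0^\top\gamma_1$. That ratio has squared norm $(1-\kappa^2)^{-1}<\infty$, so the form is Hilbert–Schmidt. Hence $E[q(1-q)\dot\mu_{0k}\dot\mu_{1k}]\to0$, and therefore $\|(1-q)\dot\mu_{0k}\|^2+\|q\dot\mu_{1k}\|^2\to0$. By C4 this contradicts $\|\dot\eta_k\|=1$.

It follows that $\mathcal A\mathcal T$ is closed, and the Riesz theorem gives $\rho=(\rho_1(X),\rho_2(X^*))^\top$. Let $h_0,h_1,h_2$ be the link parts of its preimage. Varying one link at a time in (A.4) gives

$$E[(1-q)\rho_1|U_0]=-1,\qquad E[q\rho_1|U_1]=1,\qquad E[\tau\rho_1+\rho_2(X)|U_2]=0 .$$

The coefficients of $h_0,h_1,h_2$ in their own equations are $E[(1-q)^2|U_0]$, $E[q^2|U_1]$ and $1+E[\tau^2|U_2]$. All are bounded below. Conditional laws given $U_j$ are at most $M^2$ times their normal counterparts, so

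$$|h_j(u)|\le C\Big\{1+|u|+\sum_{l\ne j}E_\phi\big[\,|h_l(U_l)|\ \big|\ U_j=u\big]\Big\}.$$

By Nelson (1973), conditional expectation between jointly normal standard variables with correlation $\kappa$ maps $L^r$ into $L^{r'}$ whenever $1<r\le r'$ and $\kappa^2(r'-1)\le r-1$. All three correlations have modulus less than one. Starting from $r=2$, finitely many iterations give $h_j\in L^4$, and so $\rho\in L^4$. ∎

*Step 1: stability.* For $\tilde\eta\in\mathcal F^3$, put $d=\|\tilde\eta-\eta\|$. Direct expansion gives

$$\Phi_{\tilde\eta}-\Phi_\eta=\mathcal A(\tilde\eta-\eta)+\big(\{(\tilde q-q)(\tau_{\tilde\eta}-\tau)\}(X),\,0\big)^\top. \tag{A.5}$$

The last term has norm at most $C\|\tilde q-q\|\le C\|\Phi_{\tilde\eta}-\Phi_\eta\|$. Lemmas 2 and 3 then give $d\le C\|\Phi_{\tilde\eta}-\Phi_\eta\|+Cd^{3/2}$. For small $d$, therefore,

$$\|\tilde\eta-\eta\|\le C\|\Phi_{\tilde\eta}-\Phi_\eta\|. \tag{A.6}$$

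The set $\mathcal F^3$ is compact in $L^2$ by the Arzelà–Ascoli theorem. By Theorem 2(b), $\Phi_{\tilde\eta}=\Phi_\eta$ only at $\tilde\eta=\eta$. So (A.6) holds on all of $\mathcal F^3$.

*Step 2: the sieve estimator.* The link class has bracketing entropy $O(\varepsilon^{-1/2})$ in $L^4(\phi)$, by Corollary 2.7.4 of van der Vaart and Wellner (1996) applied to unit intervals. Changing an index by $\varepsilon$ changes the function by at most $M\varepsilon|x|$, so $\mathcal F$ obeys the same bound. In particular, $\log|\mathcal F_n|=O(n^{1/5})$.

The excess loss $|R-\Phi_{\tilde\eta}|^2-|R-\Phi_\eta|^2$ is bounded. Its mean is $\|\Phi_{\tilde\eta}-\Phi_\eta\|^2$, and its variance is at most $C$ times its mean. Apply Bernstein's inequality and a union bound over $\mathcal F_n^3$. With probability tending to one, each empirical excess loss differs from its mean by at most half that mean plus $Cn^{-4/5}$. Comparison with the sieve point nearest to $\eta$, followed by (A.6), gives $\|\widehat\eta-\eta\|=O_p(n^{-2/5})$.

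Consequently, with probability tending to one, $\eta\in\mathcal S$ and every element of $\mathcal S$ has $d\le Cn^{-3/8}$.

*Step 3: the oracle weights.* Put

$$\psi_{\tilde\eta}=\rho^\top(\Phi_{\tilde\eta}-\Phi_\eta)-(\tau_{\tilde\eta}-\tau)(X).$$

By (A.4), (A.5), Lemma 2 and Hölder's inequality,

$$|E\psi_{\tilde\eta}|\le Cd^{3/2}+\|\rho\|_{L^4}\,\|(\tilde q-q)(\tau_{\tilde\eta}-\tau)\|_{L^{4/3}}\le Cd^{3/2}.$$

The last step holds because the product is bounded and has $L^1$ norm at most $Cd^2$. On $\mathcal S$ the bound is $O(n^{-9/16})=o(n^{-1/2})$.

Since $\rho\in L^4$, the $L^4$ brackets of Step 2 give $L^2$ brackets for the class $\{\psi_{\tilde\eta}\}$, with entropy $O(\varepsilon^{-1/2})$. This class is therefore Donsker. Also $\|\psi_{\tilde\eta}\|\le Cd^{1/2}$. As $\mathcal B(\rho,\tilde\eta)=\mathbb P_n(\psi_{\tilde\eta}-\psi_{\widehat\eta})$, asymptotic equicontinuity gives $\sup_{\mathcal S}|\mathcal B(\rho,\cdot)|=o_p(n^{-1/2})$. Comparing $\widehat\rho$ with the weights $\rho(Z_i)$ in (2.4) yields

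$$n\sup_{\mathcal S}\mathcal B(\widehat\rho,\cdot)^2+\mathbb P_n|\widehat\rho|^2\le\|\rho\|^2+o_p(1). \tag{A.7}$$

*Step 4: convergence of the weights.* Fix $\dot\eta\in\mathcal T$ whose link parts are smooth and compactly supported. Define $\eta_\varepsilon$ by replacing each link $g$ by $g+\varepsilon h$ and each index $\theta$ by $(\theta+\varepsilon b)/|\theta+\varepsilon b|$. Take $\varepsilon=n^{-2/5}$. By the strict inequality in C5, $\eta_\varepsilon\in\mathcal S$ with probability tending to one. Thus (A.7) gives

$$\varepsilon^{-1}\{\mathcal B(\widehat\rho,\eta_\varepsilon)-\mathcal B(\widehat\rho,\eta)\}=O_p(n^{-1/10}).$$

The first-order expansions of $\Phi_{\eta_\varepsilon}$ and $\tau_{\eta_\varepsilon}$ have remainders $O\{\varepsilon^2(1+|Z|^2)\}$, and $\mathbb P_n|\widehat\rho|^2=O_p(1)$. Hence

$$\mathbb P_n[\widehat\rho^\top\mathcal A\dot\eta]\to_pE(\dot\mu_1-\dot\mu_0)(X)=E[\rho^\top\mathcal A\dot\eta].$$

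Such $\dot\eta$ are dense in $\mathcal T$, and $\rho\in\mathcal A\mathcal T$. The Cauchy–Schwarz inequality therefore gives $\mathbb P_n[\widehat\rho^\top\rho]\to_p\|\rho\|^2$. Together with (A.7), this shows that

$$n\sup_{\mathcal S}\mathcal B(\widehat\rho,\cdot)^2+\mathbb P_n|\widehat\rho-\rho|^2=o_p(1). \tag{A.8}$$

*Step 5: conclusion.* Put $\xi=\tau(X)+\rho^\top(R-\Phi_\eta)$. Then

$$\mathbb P_n(\widehat\xi-\xi)=\mathcal B(\widehat\rho,\eta)+\mathbb P_n[(\widehat\rho-\rho)^\top(R-\Phi_\eta)].$$

Condition on the first half of the sample and on all the $Z_i$. The weights are then fixed, and the residuals in the second half are independent, centered and bounded. By (A.8), both terms on the right are $o_p(n^{-1/2})$. The same holds with the halves exchanged, so

$$\widehat\alpha_n=n^{-1}\sum_{i=1}^n\xi_i+o_p(n^{-1/2}).$$

Since $E\xi=\alpha$, the central limit theorem gives the stated limit. Moreover $\sigma^2\ge\operatorname{var}\tau(X)>0$, because $\mu_0$ and $\mu_1$ are nonconstant with different indices.

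Finally, $\widehat\xi-\xi=(\widehat\rho-\rho)^\top(R-\Phi_{\widehat\eta})-\psi_{\widehat\eta}$. The residual $R-\Phi_{\widehat\eta}$ is bounded and $\|\psi_{\widehat\eta}\|\to_p0$. By (A.8) and the conditional Markov inequality, $\mathbb P_n(\widehat\xi-\xi)^2\to_p0$. Hence $\widehat\sigma_n^2\to_p\sigma^2$. ∎
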